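# The periodic likelihood approximation misses the parametric rate for weakly repulsive Bessel-type determinantal point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poinas and Lavancier proposed an approximate likelihood for stationary determinantal point processes, together with a periodic edge correction for rectangular windows $W$. For the planar Bessel-type model they observed a double maximum and left it unexplained. We study this model on rectangles of aspect ratio at most two, with the range parameter searched within a factor two of its true value. For each small $\varepsilon>0$, we prove the following when the repulsion is below a threshold depending on $\varepsilon$. The corrected log-likelihood contains an explicit deterministic oscillation of amplitude of order $|W|^{1/4}$. Along suitable asymptotically square windows, its maximiser misses the true range by at least $|W|^{-3/8-\varepsilon}$ with probability tending to one. The exponent is sharp, since the error is at most $|W|^{-3/8+\varepsilon}$ along all the windows considered. The parametric rate also fails on exact squares, for a set of side lengths of density one. Under the same assumptions, the older Fourier series approximation attains the rate $|W|^{-1/2+\varepsilon}$.

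## 1 Introduction

Determinantal point processes (DPPs) are standard models for regular point patterns. Their density on a window $W$ has been known since Macchi [12], but it involves the eigenfunctions of the kernel restricted to $W$, which are seldom available. Likelihood inference for a stationary DPP therefore relies on approximations. We study two of them when a single pattern is observed on a growing rectangle.

Lavancier, Møller and Rubak [10] replace the kernel by a Fourier series. Poinas and Lavancier [15] use the infinite-volume kernel $L_0$ and normalising constant, and correct edge effects by evaluating $L_0$ at differences of points reduced modulo the sides of $W$. They prove that the uncorrected version is asymptotically exact per unit volume on $\mathbb Z^d$, under decay and positivity assumptions. They also argue that the corrected version is close to the Fourier one, and build confidence intervals from the inverse observed information. For Bessel-type kernels, however, their simulations show an M-shaped contrast, a bimodal estimator and poor coverage [15, Sections 5.2 and 5.4]. It was not known whether such behaviour persists in large windows.

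We show that it does, even under weak repulsion, and we find its cost. In the plane, the worst-case convergence exponent of the corrected estimator, in terms of $|W|$, tends to $3/8$ as the repulsion weakens. The exponent of the Fourier estimator is at least $1/2$ in the same limit. No theorem of asymptotic normality at the parametric rate can therefore cover the corrected estimator for the Bessel family.

The cause is a normalisation error. Cutting the Bessel kernel off at the boundary of the window creates Gibbs oscillations in its Fourier coefficients, and the infinite-volume constant ignores them. The discrepancy is a lattice point sum, much like the error term in the Gauss circle problem. The main difficulty is to show that the random log-determinant follows this sum to a precision far below the perimeter of $W$, although the kernel is not integrable and the matrix is badly conditioned. We do so by proving that each point has an influence of order about $|W|^{-1/2}$ on the relevant log-likelihood ratios.

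To our knowledge, no rate of convergence had been established for either approximate estimator. Minimum contrast estimators reach the parametric rate under regularity assumptions [2], and [3] treats the likelihood of independent DPPs on a finite set. For lattice fields, Guyon [8] showed that edge effects bias the Whittle estimator by the inverse of the side length, which in the plane leaves the rate $|W|^{-1/2}$ intact. Multimodality in a range parameter was reported for Gaussian fields in [18]. Our probabilistic tools are a concentration inequality of Pemantle and Peres [14], also used in [15], and stochastic domination [7, 11].

Section 2 fixes the notation and Section 3 states the results. Section 4 discusses their scope. The proofs are in Section 5, with two technical lemmas in the appendix.

## 2 Definitions and notation

We write $e(t)=e^{2i\pi t}$ and $e_\xi(z)=e(\xi\cdot z)$. The closed centred disc of radius $r$ in $\mathbb R^2$ is $B_r$. The *spectrum* of a function is the support of its Fourier transform. Set
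$$k_R(z)=\int_{B_R}e_\xi(z)\,d\xi=\frac{R\,J_1(2\pi R|z|)}{|z|}.$$
The Bessel-type DPP [1; 15, Table 1] with intensity $\rho$ and range $\alpha$ has kernel $\pi\rho\alpha^2k_R(x-y)$, where $R=1/(\pi\alpha)$. The scale-free number $\pi\rho\alpha^2\in(0,1]$ measures its repulsion.

Let $(\rho^*,\alpha^*)$ be the true parameters. We take $\pi\alpha^*$ as the unit of length, so that $R=\alpha^*/\alpha$ has true value $1$. Rates for $R$ and for $\alpha$ are the same. Put
$$p=\pi\rho^*\alpha^{*2},\qquad \ell=\frac p{1-p},\qquad I=[1/2,2].$$

**Condition $(\mathcal R)$.** The window is $W=[-n_1/2,n_1/2]\times[-n_2/2,n_2/2]$, with real side lengths $n=n_1\le n_2\le2n$, and $n\to\infty$.

We denote by $X$ the pattern in $W$, by $\mathbb P$ its law and by $N$ its cardinality. Let $\Lambda=n_1\mathbb Z\times n_2\mathbb Z$, let $\Gamma$ be its dual lattice, and identify $W$ with the torus $\mathbb R^2/\Lambda$. Then $\nu_R=\#(\Gamma\cap B_R)=\pi R^2|W|+O(n)$. For a summable function $b$ on $\Gamma$, define
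$$A_b=\Big(\frac1{|W|}\sum_{\xi\in\Gamma}b(\xi)e_\xi(x-y)\Big)_{x,y\in X}.$$
If $b\ge0$, let $\mathbb P_b$ be the DPP on $W$ whose kernel has eigenfunctions $e_\xi$ and eigenvalues $b(\xi)/(1+b(\xi))$, $\xi\in\Gamma$. By [12], its density with respect to the unit rate Poisson process is
$$e^{|W|}\det A_b\Big/\prod_\Gamma(1+b).\tag{2.1}$$

A function of finite configurations is *$L$-Lipschitz* if deleting one point changes it by at most $L$. We use two known results on DPPs with Hermitian trace class kernels.

**Theorem 2.1** ([14, Theorem 3.5]). *If the mean number of points is $\mu$ and $f$ is $1$-Lipschitz, then $|f-\mathbb Ef|\ge t$ has probability at most $5\exp(-t^2/(16(t+2\mu)))$.*

**Theorem 2.2** ([7, 11]). *If $0\le\mathcal K\le\mathcal K'\le\mathcal I$ as operators, the DPP with kernel $\mathcal K'$ stochastically dominates the DPP with kernel $\mathcal K$.*

## 3 Periodic approximations of the likelihood

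### 3.1 The two estimators

As in [15], the intensity is estimated by $N/|W|$, and we put $\hat p_R=N/(\pi R^2|W|)$. The edge correction replaces $k_R$ by the periodic function $k_R^{\mathbb T}$ that agrees with it on $W$. The matrix $(k_R^{\mathbb T}(x-y))_{x,y\in X}$ is $A_{a_R}$, where
$$a_R(\xi)=\int_Wk_R(z)e_{-\xi}(z)\,dz.$$
After multiplication by $|W|$ and removal of a constant, the corrected approximation [15, Section 3.3] and the Fourier approximation [10] are respectively
$$\mathcal T(R)=\pi R^2|W|\log(1-\hat p_R)+N\log\frac{\hat p_R}{1-\hat p_R}+\log\det A_{a_R},$$
$$\mathcal F(R)=\nu_R\log(1-\hat p_R)+N\log\frac{\hat p_R}{1-\hat p_R}+\log\det A_{\mathbf 1_{B_R}}.$$
Let $\hat R^{\mathcal T}$ maximise $\mathcal T$ on $I$. Since $\mathcal F$ has jumps, let $\hat R^{\mathcal F}$ be any point of $I$ where $\mathcal F$ is within $1$ of its supremum. When a contrast is not defined on all of $I$, its estimator may be chosen arbitrarily.

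### 3.2 The normalisation error

Comparing $\mathcal T$ with (2.1) leads to the deterministic quantity
$$\mathcal E(R)=\sum_{\xi\in\Gamma}\log(1+\ell a_R(\xi))-\pi R^2|W|\log(1+\ell).$$
To describe it, set
$$s(u)=\int_{-\infty}^u\frac{\sin\pi t}{\pi t}\,dt,\qquad\Phi(u)=\log(1+\ell u)-u\log(1+\ell).$$
For $m\ge1$, let $\gamma_m$ be the improper integral $\int_{\mathbb R}\Phi(s(u))e(-mu)\,du$. With $m(\lambda)=\max_i|\lambda_i|/n_i$, define
$$\Psi_W(R)=2|W|\sqrt R\sum_{\lambda\in\Lambda\setminus\{0\}}\frac{m(\lambda)}{|\lambda|^{3/2}}\operatorname{Re}\big(\gamma_{m(\lambda)}\,e(R|\lambda|-1/8)\big).$$
This series is an analogue of the Hardy–Voronoi series for the circle problem [9].

**Proposition 3.1.** *For small enough $p$, and with absolute implied constants,*
$$\gamma_1=\frac{i\ell^3}{48\pi}+O(\ell^4),\qquad\gamma_m=O(\ell^4e^{-2\pi m})\quad(m\ge2).\tag{3.1}$$
*Under Condition $(\mathcal R)$, there are numbers $c_W=O(n)$ such that, uniformly on $I$,*
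$$\mathcal E(R)=c_WR+\Psi_W(R)+o(\sqrt n).$$

### 3.3 Theoretical results

For every $\varepsilon\in(0,1/8)$ there is $p_\varepsilon>0$ such that the next three theorems hold. We write $h=n|R-1|$, so that the parametric scale is $h=O(1)$.

**Theorem 3.2.** *Assume $0<p<p_\varepsilon$ and Condition $(\mathcal R)$. With probability tending to one, the following holds for all $R\in I$. The matrices $A_{a_R}$ and $A_{\mathbf 1_{B_R}}$ are positive definite, and*
$$|\mathcal T(R)-\mathcal F(R)-c_W-\Psi_W(R)|\le o(\sqrt n)+n^\varepsilon h,\tag{3.2}$$
$$-n^\varepsilon(1+h^2)\le\mathcal F(R)-\mathcal F(1)\le n^\varepsilon-n^{-\varepsilon}h^2.\tag{3.3}$$
*The term $o(\sqrt n)$ is deterministic and does not depend on $R$.*

An oscillation of size $\sqrt n$ thus competes with a penalty of size about $h^2$. Our main result shows that the oscillation can displace the maximum almost as far as $h=n^{1/4}$.

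**Theorem 3.3.** *Assume $0<p<p_\varepsilon$ and Condition $(\mathcal R)$. The following hold with probability tending to one.*

*(i) $|\hat R^{\mathcal T}-1|\le n^{-3/4+\varepsilon}$ and $|\hat R^{\mathcal F}-1|\le2n^{-1+\varepsilon}$.*

*(ii) If $d=n_2-n_1$ satisfies $n^{3/4+\varepsilon}\le d=o(n)$ and $\operatorname{dist}(d,\mathbb Z)\ge1/4$, then*
$$|\hat R^{\mathcal T}-1|\ge\frac1{100\,d}.$$

Taking $d=\lceil n^{3/4+\varepsilon}\rceil+1/2$ gives the lower bound announced in the abstract. For exact squares we have the following.

**Theorem 3.4.** *Assume $0<p<p_\varepsilon$ and $n_1=n_2=n\to\infty$.*

*(i) There are $H,c>0$ such that, with probability tending to one, every subinterval of $\{|R-1|\le n^{-3/4-\varepsilon}\}$ of length $H/n$ contains points $R_1<R_2<R_3$ with*
$$\mathcal T(R_2)\ge\max(\mathcal T(R_1),\mathcal T(R_3))+c\sqrt n.$$
*In particular, $\mathcal T$ has at least $n^{1/4-\varepsilon}/H$ local maxima.*

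*(ii) Along a set of side lengths of density one in $(0,\infty)$, $|W|^{1/2}|\hat R^{\mathcal T}-1|\to\infty$ in probability.*

In the settings of Theorems 3.3(ii) and 3.4(ii), any interval that contains $\hat R^{\mathcal T}$ and has length $O_{\mathbb P}(|W|^{-1/2})$ has coverage tending to zero.

## 4 Conclusion

For weakly repulsive Bessel-type DPPs in the plane, the two periodic approximations are not asymptotically equivalent. The corrected one has a growing number of local maxima and can lose a power of $|W|$ in accuracy.

The threshold $p_\varepsilon$ given by our proof is very small. It does not cover the experiment where [15] found the M-shape, in which $p\approx0.79$, $\alpha^*=0.05$ and $n\approx19.1$. We only note that the scales agree. The two leading periods of $\Psi_W$, expressed in $\alpha$, are then about $0.0026$ and $0.0019$. A trough near $\alpha^*$ would produce two maxima at distance about $10^{-3}$, in line with the reported mean square error of $10^{-6}$. We leave open the extension to stronger repulsion and the exact rate on squares.

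## 5 Proofs of Section 3

### 5.1 Proof of Proposition 3.1

Write $a=a_R$, $B=B_R$, and
$$\Delta=\big||\xi|-R\big|,\qquad g(y)=\sqrt{R^2-y^2},\qquad(y_1,y_2)=\frac{R\,(n_1,n_2)}{\sqrt{n_1^2+n_2^2}}.$$
By Lemma A.1, $a$ is uniformly bounded and summable on $\Gamma$. Since $\sum_\Gamma a=|W|k_R(0)$, we have $\mathcal E(R)=\sum_\Gamma\Phi(a)$.

*Removing the linear part.* Let $\chi$ be smooth, radial, supported in $B_{1/4}$ and equal to $1$ near $0$. Put $\chi_n=\chi(\cdot/n)$, and let $\beta=\mathbf 1_B*\hat\chi_n$ be the Fourier transform of $k_R\chi_n$. Then $\beta-\mathbf 1_B$ decays faster than any power of $1+n\Delta$. Define
$$G(u,v)=\Phi(u)-(u-v)\big((1-v)\Phi'(0)+v\Phi'(1)\big).$$
For $\iota\in\{0,1\}$, on the bounded range of arguments that occurs,
$$|G|\le C(|u-\iota|^2+|v-\iota|),\qquad|\partial_uG|\le C(|u-\iota|+|v-\iota|).\tag{5.1}$$
We have $\sum_\Gamma(a-\beta)=0$, and Parseval's identity gives $\sum_\Gamma\beta(a-\beta)=|W|\int k_R^2\chi_n(1-\chi_n)$. Since
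$$k_R(z)^2=\frac{R(1-\sin4\pi R|z|)}{2\pi^2|z|^3}+O(|z|^{-4}),$$
it follows that $\mathcal E(R)=\sum_\Gamma G(a,\beta)+c'_WR+O(1)$, with $c'_W=O(n)$.

*Reduction to rows.* By (5.1) and Lemma A.1(ii), the points with $\|\xi\|_\infty\ge3$ contribute $O(\log^2n)$. Among the other points, consider those where $|\xi_1|-y_1$ and $|\xi_2|-y_2$ have the same sign. There $\Delta$ is at least a constant times the distance to the four points $(\pm y_1,\pm y_2)$. By Lemma A.1(i), they contribute $O(\log^3n)$.

Four similar regions remain. We treat the one where $\kappa=y_2-|\xi_2|>0$ and $y_1\le\xi_1<3$. Fix a row $\xi_2$ and put
$$u=n_1(g(\xi_2)-\xi_1),\qquad\vartheta=\frac{n\,g(\xi_2)}{n_1R}\in[5^{-1/2},1],\qquad\sigma(t)=\int_{v_1<t}\hat\chi(v)\,dv.$$
Here $|u|\asymp n\Delta$. Lemma A.1(iii) gives $a=s(u)+O(1/(1+n\kappa))$. Replacing $B$ by its tangent half-plane at $(g(\xi_2),\xi_2)$ gives, for any $M$,
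$$|\beta-\sigma(\vartheta u)|\le C_M\min\big((1+|u|)^3/n,\ (1+|u|)^{-M}\big).$$
Let $G_\vartheta(u)=G(s(u),\sigma(\vartheta u))$, which is $O((1+|u|)^{-2})$. By (5.1), the sum over the row is
$$\sum_{j\in\mathbb Z}G_\vartheta(n_1g(\xi_2)-j)+O\Big(\frac{\log^2n}{1+n\kappa}+n^{-3/4}\Big),\tag{5.2}$$
because the terms added to complete the row have $|u|\ge cn\kappa$. The errors sum to $O(n^{1/4})$ over all rows.

*The coefficients.* The spectra of $s$ and $\sigma(\vartheta\,\cdot)$ lie in $[-1/2,1/2]$ and $[-1/4,1/4]$. So $G_\vartheta-\Phi\circ s$ has spectrum in $[-3/4,3/4]$, and $\hat G_\vartheta(m)=\gamma_m$ for $m\ge1$. For complex $\ell$ in a fixed small disc, $G_1$ is holomorphic and $O((1+|u|)^{-2})$ on $|\operatorname{Im}u|\le1$. Hence $\gamma_m$ is holomorphic in $\ell$ and is $O(e^{-2\pi m})$.

Its coefficient of $\ell^j$ is $(-1)^{j-1}\widehat{(s^j-s)}(m)/j$, which vanishes when $j\le2m$. The identities $(s^j)'=js^{j-1}s'$ and $\widehat{s'}=\mathbf 1_{[-1/2,1/2]}$ give
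$$\widehat{s^2}(v)=\frac{-2\log(2v-1)}{(2i\pi)^2v}\quad(\tfrac12<v<1),\qquad\widehat{s^3}(1)=\frac3{2i\pi}\int_{1/2}^1\widehat{s^2}=\frac i{16\pi}.$$
Cauchy's estimates now prove (3.1).

*Summing the rows.* By Poisson summation, the main term of (5.2) is
$$\hat G_\vartheta(0)+2\operatorname{Re}\sum_{m\ge1}\gamma_me(mn_1g(\xi_2)).$$
The first part is a Lipschitz function of $\xi_2/R$, so its sum over the rows is $c''_WR+O(1)$ with $c''_W=O(n)$.

For the second part, the phase $j\mapsto mn_1g(j/n_2)$ has second derivative of order $m/n$. Its derivative decreases from $m$ to $-m$ on $|j|\le n_2y_2$. Van der Corput's test [17, Theorem 5.9] bounds the exponential sum by $C\sqrt{mn}$. For fixed $m$, the truncated Poisson formula [17, Lemma 4.7] and stationary phase give
$$\sum_{|j|<n_2y_2}e(mn_1g(j/n_2))=\sum_{|j'|\le m}{}'\ \frac{m|W|\sqrt R}{|\lambda|^{3/2}}\,e(R|\lambda|-1/8)+o(\sqrt n),$$
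uniformly in $R$ and $n_2/n_1$. Here $\lambda=(mn_1,j'n_2)$, and the terms $j'=\pm m$ have weight $1/2$. We sum over $m$ by dominated convergence and add the four regions to obtain $\Psi_W$. ∎

### 5.2 Sparse configurations

We choose a small $\delta>0$ depending on $\varepsilon$, then a large integer $Q$ depending on $\delta$, and finally $p_\varepsilon$. Let $J$ be the largest multiple of $4$ with $Q^J\le n^\delta$. We write $U\preceq V$ if $U=O(n^{C\delta}V)$ for an absolute constant $C$. The constant in the $O$ may depend on $\delta$, $Q$ and $p$. In this subsection every constant written $C$ is absolute, so that $C^J\preceq1$.

Divide $W$ into equal rectangular *cells* with sides in $[1,2]$, the number of cells per side being a multiple of $2Q^J$. For $0\le i\le J/4$, group them into nested *boxes of level $i$*, each made of $Q^{4i}\times Q^{4i}$ cells.

A cell with $m$ points holds $\mu(m)=m+\lceil m\log m\rceil$ tokens, namely its points and $\lceil m\log m\rceil$ dummies, with $\mu(0)=0$. At stage $i=1,\dots,J/4$, every box of level $i$ that still holds a token discards one. Within a cell, points are discarded before dummies. A configuration is *sparse* if no token remains at the end.

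The number of tokens left in a box after its stage is $(Z-1)_+$, where $Z$ is the total left in its $Q^8$ sub-boxes. So subsets of sparse configurations are sparse. A sparse configuration has at most $J$ points per cell, and $N\preceq n^2$.

Sort the points by their stage and by the two parities of the box that discarded them. This gives
$$X=X_1\cup\dots\cup X_J,\qquad X_j+\Lambda\text{ is }Q^j\text{-separated}.\tag{5.3}$$
We call the $X_j$ *layers*.

A function $b$ on $\Gamma$ is *admissible* if it is positive on $B_{1/2}$ and $0\le b\le\sqrt p\,\mathbf 1_{B_6}$.

**Lemma 5.1.** *For small enough $p$, the configuration is sparse with probability $1-O(n^{-10})$, both under $\mathbb P$ and uniformly under the laws $\mathbb P_b$ with $b$ admissible.*

*Proof.* The token recursion is the one studied in [4, 5], and we use the generating function argument for its subcritical phase.

Each kernel in question is an integral of $e_\xi(x-y)$ against a positive measure on $B_6$ of mass $\rho\le C\sqrt p$. On a cell, $e_\xi$ is within $C^r/r!$ of a polynomial of degree less than $r$. By the min-max principle, the eigenvalues of the kernel on the cell satisfy $\lambda_j\le C\rho e^{-\sqrt j}$. The number $N'$ of points in the cell therefore satisfies
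$$\mathbb E\binom{N'}m=\sum_{j_1<\dots<j_m}\lambda_{j_1}\cdots\lambda_{j_m}\le(C\rho)^me^{-m^{3/2}/3}.$$

Put $t=2Q^{8+80/\delta}$. Define $Y=\sum_{m\ge1}t^{\mu(m)}\binom{N'}m$ for a cell. For a larger box, define $Y=(\prod(1+Y')-1)/t$, where $Y'$ runs over its sub-boxes. By induction, $Y\ge t^Z-1$ when $Z$ tokens are left in the box.

For small $p$, every cell has $\mathbb EY\le z_0:=Q^{-8}$. Each $Y$ is a multilinear polynomial with nonnegative coefficients in the cell variables. By Fischer's determinant inequality, joint factorial moments of distinct cells are at most the product of the separate ones. So $\mathbb EY\le z_i$ at level $i$, where
$$z_i=\frac{(1+z_{i-1})^{Q^8}-1}t\le Q^{-80/\delta}z_{i-1}.$$
Thus $z_{J/4}=O(n^{-20})$. Markov's inequality and a union bound finish the proof. ∎

For the rest of this subsection, $X$ is a fixed sparse configuration. For $w\in\mathbb C^X$ and $S\subset\mathbb R^2$, put
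$$\hat w(\xi)=|W|^{-1/2}\sum_xw_xe_{-\xi}(x),\qquad\|w\|_S^2=\sum_{\Gamma\cap S}|\hat w|^2,\qquad\|w\|_r=\|w\|_{B_r}.$$
Then $w^*A_bw=\sum_\Gamma b|\hat w|^2$. We need four elementary facts.

**(a) Multiplication.** If $f$ is periodic with spectrum in $B_\sigma$, then $\|fw\|_r\le\|f\|_\infty\|w\|_{r+\sigma}$. This follows from Parseval's identity.

**(b) Interpolation.** Fix a Schwartz function $0\le\phi\le1$ with $\phi(0)=1$ and spectrum in $B_1$. Choose $C_0\ge10$ so that $\sum_{y\in Y}\phi(\sigma(\cdot-y))\le5/4$ for all $C_0/\sigma$-separated sets $Y$. By a Neumann series, data $|d_y|\le1$ on such a set are interpolated by $f=\sum_yd'_y\phi(\sigma(\cdot-y))$, with $|d'_y-d_y|\le1/3$. This $f$ has spectrum in $B_\sigma$ and $|f|\le2$. It is periodic if the data are, and nonnegative if all $d_y=1$.

**(c) Large sieve.** For $1\le r\le n$,
$$\|w\|_S^2\le C\,|S+B_{1/r}|\,\max_x\#\big(X\cap(x+B_{r/2})\big)\sum_x|w_x|^2.$$
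To see this, take a Schwartz function $\omega\ge\mathbf 1_{B_1}$ with spectrum in $B_{1/2}$. Majorise $\mathbf 1_S$ by $b=\mathbf 1_{S+B_{1/r}}*r^2\omega(r\,\cdot)$ and bound the row sums of $A_b$.

**(d) Newton's formula.** Let $H_j$ be the complete homogeneous symmetric polynomial of degree $j$. For $m\le M$,
$$t^M=\sum_{j=0}^{m-1}H_{M-j}(t_1,\dots,t_{j+1})\prod_{i\le j}(t-t_i)+H_{M-m}(t_1,\dots,t_m,t)\prod_{i\le m}(t-t_i).$$
The polynomial $H_{M-j}(t_1,\dots,t_{j+1})$ has $\binom Mj$ monomials.

The next lemma is modelled on Turán's inequality for exponential sums (see [13]), with the number of layers in place of the number of terms.

**Lemma 5.2.** *If $w$ is supported on $X_1\cup\dots\cup X_q$, then $\|w\|_{10}\le C^q\|w\|_{1/8}$.*

*Proof.* Let $\sigma\le1/100$, $T\le12$ and $M=\lceil12m/\sigma\rceil$. Suppose that $m$ of the layers have $Q^j\ge C_0M/\sigma$. In particular $M/n\le\sigma/10$.

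For $\tau\in\Gamma$ with $M|\tau|\le T$, let $t=e_\tau$. Let $t_i$ interpolate $t$ on the $i$-th of these layers, with spectrum in $B_{\sigma/M}$. Then $\psi_\tau=\prod_{i\le m}(t-t_i)$ vanishes on the $m$ layers, has spectrum in $B_\sigma$ and is bounded by $3^m$.

In (d), the sum has spectrum in $B_{2\sigma}$, and the factor of $\psi_\tau$ has spectrum in $B_{T+\sigma}$. Both are bounded by $C^M$. This bounds $\|t^Mw\|_\sigma$ through (a). Covering $B_T$ by $C/\sigma^2$ discs $-M\tau+B_\sigma$, we get
$$\|w\|_T\le C^{m/\sigma}\big(\|w\|_{3\sigma}+\max_\tau\|\psi_\tau w\|_{T+2\sigma}\big),\qquad\|\psi_\tau w\|_{r-\sigma}\le3^m\|w\|_r.$$
If $r\ge3\sigma$, the comparison of $\|\cdot\|_T$ with $\|\cdot\|_r$ thus reduces to that of $\|\cdot\|_{T+2\sigma}$ with $\|\cdot\|_{r-\sigma}$ on the other layers, at the cost of a factor $C^{m/\sigma}$.

Start from $T=10$ and $r=1/8$. Remove all layers $j>\log_2q$ at once, with $\sigma=1/100$. Then remove each remaining layer $j$ separately, with $\sigma=2^{-j}/100$. The separation conditions hold for large $Q$. The values of $\sigma$ sum to at most $1/50$, and those of $m/\sigma$ to at most $300q$. ∎

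For $R\in I$, write $S(\eta)=\{\xi:||\xi|-R|\le\eta\}$.

**Lemma 5.3.** *For all $w$, $\|w\|^2_{S(Q^{-J})}\le CQ^{-1}\|w\|^2_{1/4}$.*

*Proof.* Let $S=S(Q^{-J})$. Let $f_j$ interpolate $1$ on $X_j$ as in (b), with $\sigma_j=2^{-j}/8$, so that $|1-f_j|\le1$. The vector $w^{(j)}=w\prod_{i>j}(1-f_i)$ is supported on the first $j$ layers, and $w=\sum_jf_jw^{(j)}$. By (a) and Lemma 5.2, $\|w^{(j)}\|_3\le C^j\|w\|_{1/4}$.

Let $u$ be periodic, with spectrum in $S$ and unit norm in $L^2(W)$. The dual form of (c), with $r=Q^j$, gives $\sum_{y\in X_j}|u(y+z)|^2\le CQ^{-j}$ for all $z$. Hence
$$\int_Wf_j^2|u|^2\le4\int_{\mathbb R^2}\phi(\sigma_jz)\sum_{y\in X_j}|u(y+z)|^2\,dz\le C4^jQ^{-j}.$$
As $f_ju$ has spectrum in $B_3$, duality gives $\|f_jw^{(j)}\|_S\le C^jQ^{-j/2}\|w\|_{1/4}$. It remains to sum over $j$. ∎

Put $v_x=\prod_{y\in X\setminus\{x\}}\min(1,|x-y|)^{-2}$, with distances taken on the torus.

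**Lemma 5.4.** *For all $w$, $\sum_x|w_x|^2/v_x\preceq\|w\|_{1/8}^2$. In particular, $A_{\mathbf 1_{B_R}}$ is positive definite.*

*Proof.* Fix $x\in X$. We construct a function $F$ on $\mathbb R^2$ with spectrum in $B_{1/25}$ and $|F|\le C^Jv_x^{1/2}$, equal to $1$ at $x$ and to $0$ on the rest of $X+\Lambda$.

Let $\sigma_j=\max(2^{-j},1/J)/100$. Each set $X_j+\Lambda$ has at most one point $y\ne x$ with $|x-y|<C_0/\sigma_j$. Let $Z$ be the set of these points. By (b), there is a function with spectrum in $B_{\sigma_j}$ that equals $1$ at $x$ and vanishes on $(X_j+\Lambda)\setminus(Z\cup\{x\})$. The product of these $J$ functions is bounded by $2^J$ and has spectrum in $B_{1/50}$.

It remains to treat $Z$, which has at most $J$ points and lies in $x+B_{CJ}$. Let $m_y$ be the number of points of $Z$ in the cell of $y$. We claim that
$$\sum_{y\in Z}\log m_y\le CJ.\tag{5.4}$$
From some level $i_0\le C\log J$ on, the disc $x+B_{CJ}$ meets at most four boxes per level. The points of $Z$ discarded before stage $i_0$ contribute at most $4i_0\log J$. The cells of the other points discard all their dummies at stages $i\ge i_0$, so together they have at most $J$ dummies. This proves (5.4).

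Consider a nonempty class $Z_i=\{y\in Z:2^i\le m_y<2^{i+1}\}$, and put $m=\#Z_i+1$. This class is a union of at most $\min(m,C2^i)$ sets that are $1$-separated. Each of them has at most one point $y$ with $|x-y|<1/2$. We annihilate such a point with the factor
$$\frac{\sin\big((z-y)\cdot(x-y)/|x-y|\big)}{\sin|x-y|},$$
and the rest of the set with (b), taking $\sigma=2C_0$. The product of all these factors equals $1$ at $x$ and $0$ on $Z_i$. It is an integral of exponentials $e_\xi$, $|\xi|\le C2^i$, against a measure of total variation at most $C^m\prod_{y\in Z_i}\min(1,|x-y|)^{-1}$.

Write each exponential as $t^M$, with $t=e_{\xi/M}$ and $M=\lceil C'4^im\rceil$ for a large absolute $C'$. Apply (d), where the $t_j$ are now the values of $t$ on $Z_i\cup\{x\}$. On this set, $e_\xi$ agrees with a function with spectrum in $B_{2^{-i}/100}$ and bounded by
$$\sum_{j<m}2^j\binom Mj\le(C4^i)^m.$$
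Make this substitution, then multiply over $i$ and by the first product. By (5.4), we obtain the required $F$.

Finally, let $u=|W|^{-1/2}\sum_{\Gamma\cap B_{1/8}}\hat w(\xi)e_\xi$ and $\phi_x=\phi((\cdot-x)/100)$. Poisson summation gives $w_x=\int_{\mathbb R^2}F\phi_xu$. Hence $|w_x|^2/v_x\le C^J\int\phi_x|u|^2$. We sum over $x$, using that each cell has at most $J$ points. ∎

We can now bound the influence of a single point. Put
$$\mathfrak m(\xi)=\mathbf 1_{B_6}(\xi)\,\frac{\log(2+n\Delta)}{1+n\Delta},\qquad\text{so that}\qquad\sum_\Gamma\mathfrak m\preceq n.$$

**Lemma 5.5.** *Let $M_0$ depend only on $\delta$. For large enough $Q$ and $n$, the following hold on sparse configurations, for all $R\in I$.*

*(i) If $|b|\le M_0\mathfrak m$, then $A_{|b|}\le\frac12A_{\mathbf 1_{B_R}}$. If $b$ is also real, then $\log\det A_{\mathbf 1_{B_R}+b}-\log\det A_{\mathbf 1_{B_R}}$ is $L$-Lipschitz with $L\preceq1/n$.*

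*(ii) The function $\log\det A_{\mathbf 1_{B_R}}-\log\det A_{\mathbf 1_{B_1}}$ is $L$-Lipschitz with $L\preceq(1+h)/n$.*

*Proof.* Deleting $x$ divides the determinant of a positive definite matrix $A$ by $\min\{w^*Aw:w_x=1\}$. Let $w$ be the minimiser for $A_{\mathbf 1_{B_R}}$. For the inner product $\langle\cdot,\cdot\rangle_R$ of $\|\cdot\|_R$, it is orthogonal to all vectors that vanish at $x$. We first show that
$$\varphi(\eta):=\|w\|^2_{S(\eta)}\preceq\eta\,\|w\|_R^2\qquad(1/n\le\eta\le8).\tag{5.5}$$
The argument borrows the difference quotients and Campanato iteration of elliptic regularity theory [6].

Translate so that $x=0$. Let $1/n\le\eta'\le\eta\le Q^{-J}/2$ and $\tau\in\Gamma\cap B_\eta$, and put $w_\tau=(e_\tau-1)w$. Both $w_\tau$ and $e_{-\tau}w_\tau$ vanish at $0$. Therefore
$$\|w_\tau\|_R^2=\langle e_\tau w,w_\tau\rangle_R-\langle w,e_{-\tau}w_\tau\rangle_R=\sum_\xi\big(\mathbf 1_{B_R}(\xi+\tau)-\mathbf 1_{B_R}(\xi)\big)\hat w(\xi)\overline{\hat w_\tau(\xi+\tau)}.$$
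This is at most $\varphi(\eta)^{1/2}\|w_\tau\|_{S(2\eta)}$. By Lemma 5.3, $\|w_\tau\|^2_{S(2\eta)}\le CQ^{-2}\varphi(\eta)$.

Now write $w=e_\tau w-w_\tau$ and average over $\tau$. For a given $\xi$, the proportion of $\tau$ with $\xi+\tau\in S(\eta')$ is at most $C\eta'/\eta$. It is zero unless $\xi\in S(2\eta)$. Thus
$$\varphi(\eta')\le C(\eta'/\eta+Q^{-2})\,\varphi(2\eta).$$
Choose $\theta$ small in terms of $\delta$, and then $Q$ large. We get $\varphi(\theta r)\le\theta^{1-\delta}\varphi(r)$ for $1/(\theta n)\le r\le Q^{-J}$. Iterating, and using Lemma 5.2 for $\eta\ge Q^{-J}$, proves (5.5).

For (i), note that $\mathfrak m\le C\sum_{i\ge0}(i+1)2^{-i}\mathbf 1_{S(2^i/n)\cap B_6}$. Apply Lemma 5.3 when $2^i/n\le Q^{-J}$, and Lemma 5.2 otherwise. This gives $A_{\mathfrak m}\le(C/Q+o(1))A_{\mathbf 1_{B_R}}$, and the first assertion follows. For the minimiser, (5.5) gives the better bound $w^*A_{|b|}w\preceq\|w\|_R^2/n$. If $w'_x=0$, then
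$$(w+w')^*A_{\mathbf 1_{B_R}+b}(w+w')\ge\|w\|_R^2+\|w'\|_R^2-2w^*A_{|b|}w-2w'^*A_{|b|}w'\ge\|w\|_R^2-2w^*A_{|b|}w.$$
Taking $w'=0$ bounds the new minimum from above. So the two minima differ by at most $2w^*A_{|b|}w$, which proves (i).

For (ii), apply (5.5) at the smaller of the two radii, with $\eta=(1+h)/n$. Then use its minimiser as a test vector for the larger radius. ∎

### 5.3 Proof of Theorem 3.2

From now on, constants may depend on $\varepsilon$ and $p$. Sparse configurations are closed under deletion. So a function $f$ that is $L$-Lipschitz on them has the $L$-Lipschitz extension
$$\tilde f(X)=\min\{f(Y)+L\,\#(X\setminus Y):Y\subset X,\ Y\text{ sparse}\}.$$

For admissible $b$, put $D(b)=n\log n+\sum_\Gamma|b/(1+b)-p\mathbf 1_{B_1}|$. Then
$$|\mathbb E_b\tilde f-\mathbb E\tilde f|\le CL\,D(b).\tag{5.6}$$
Indeed, the two kernels $\mathcal K,\mathcal K'$ are both below $\mathcal K+(\mathcal K'-\mathcal K)_+$, which is a contraction for small $p$. The functions $LN\pm\tilde f$ are increasing. Theorem 2.2 therefore bounds the left side of (5.6) by $L\|\mathcal K-\mathcal K'\|_{\rm tr}$, and Lemma A.2 concludes.

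**Lemma 5.6.** *Let $b_0,b_1$ be admissible. Suppose that the logarithm $f$ of the ratio of the density of $\mathbb P_{b_1}$ to that of $\mathbb P_{b_0}$ is $L$-Lipschitz on sparse configurations. Then*
$$\mathbb P\big(X\text{ sparse},\ |f|>2+CL(D(b_0)+D(b_1))\big)\le5e^{-c\log^2n}.$$

*Proof.* Markov's inequality gives $\mathbb P_{b_0}(\text{sparse},f>2)\le e^{-2}$ and $\mathbb P_{b_1}(\text{sparse},f<-2)\le e^{-2}$. By Lemma 5.1 and Theorem 2.1,
$$\mathbb E_{b_0}\tilde f\le2+CLn,\qquad\mathbb E_{b_1}\tilde f\ge-2-CLn.$$
Transfer both bounds to $\mathbb P$ by (5.6). Then apply Theorem 2.1 with deviation $Ln\log n$. ∎

**Step 1: bounded frequencies.** Let $0\le\chi_0\le1$ be smooth on $\mathbb R$, equal to $1$ on $[-3,3]$ and supported in $[-4,4]$. Put $a^\flat=a_R\,\chi_0(\xi_1)\chi_0(\xi_2)$. We show that, with probability tending to one and for all $R\in I$,
$$\Big|\log\det A_{a^\flat}-\log\det A_{\mathbf 1_{B_R}}-\sum_\Gamma\log\frac{1+\ell a^\flat}{1+\ell\mathbf 1_{B_R}}\Big|\preceq1+h.\tag{5.7}$$
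As $a^\flat$ takes negative values, this is not a log-likelihood ratio, and we use analytic continuation.

Let $\zeta=a^\flat-\mathbf 1_{B_R}$. By Lemma A.1(i), $|\zeta|$ is at most an absolute constant times $\mathfrak m$. Let $f_t$ be the expression inside the modulus in (5.7), with $a^\flat+t|\zeta|$ in place of $a^\flat$. Put $T_0=2+2e^{3/\delta}$. For sparse $X$ and small $p$, Lemma 5.5(i) shows that $f_t$ is holomorphic and $O(n^3)$ on $|t|\le T_0$.

For $t\in[1,2]$, $f_t$ is the log-likelihood ratio for the admissible pair $b_0=\ell\mathbf 1_{B_R}$, $b_1=\ell(a^\flat+t|\zeta|)$. Here $L\preceq1/n$ and $D(b_i)\preceq n(1+h)$. So Lemma 5.6 gives $|f_t|\preceq1+h$.

Interpolate at $M+1$ equally spaced nodes $t_j$ spanning $[1,2]$, with $M=\lceil\delta\log n\rceil$. Lagrange's formula and Hermite's remainder give
$$|f_0|\le(4e)^M\max_j|f_{t_j}|+Cn^3\Big(\frac2{T_0-2}\Big)^{M+1}\preceq1+h.$$

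For uniformity in $R$, take a union bound over a net of $O(n^6)$ points of $I$, of mesh $n^{-6}$, that contains $1/2$ and all norms $|\xi|\in I$ with $\xi\in\Gamma$. From one net point until the next, $\mathbf 1_{B_R}$ is constant on $\Gamma$, and $|\partial_Ra_R|\le Cn^2$. By Lemma 5.2, $f_0$ varies by $o(1)$ there. This proves (5.7).

**Step 2: high frequencies.** Let $A=A_{a^\flat}$ and $V=\operatorname{diag}(v_x)$. Lemmas 5.4 and 5.5(i) give $\|V^{-1/2}A^{-1}V^{-1/2}\|_{\rm op}\preceq1$. Write $A_{a_R}=A+E_1+E_2$, where $E_1$ and $E_2$ correspond to
$$a_R\,(1-\chi_0(\xi_1))\qquad\text{and}\qquad a_R\,\chi_0(\xi_1)(1-\chi_0(\xi_2)).$$

The multiplier $1-\chi_0(\xi_i)$ acts as the identity minus convolution with a Schwartz function in the variable $z_i$, and it annihilates $k_R$. Moreover $k_R^{\mathbb T}-k_R$ is bounded, vanishes on $W$, and is $O(n^{-3/2})$ within distance $n/4$ of $W$. With $d_i(z)=1+n_i/2-|z_i|$ for $z\in W$, the kernel of $E_i$ therefore satisfies
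$$|E_i(z)|\le Cn^{-3/2}d_i(z)^{-3}.\tag{5.8}$$
Lemma A.1(ii), with fact (c) applied to unit squares, also gives $\|E_i\|_{\rm op}\preceq1/n$.

Let $\omega=n^{-3}(d_1^{-4}+d_2^{-4})$, extended periodically. With probability tending to one,
$$\sum_{x,y}v_xv_y\,\omega(x-y)\preceq1,\qquad\sum_{x,y:\ v_x>n^{1/4}}v_xv_y\,\omega(x-y)\preceq n^{-1/8}.\tag{5.9}$$
To prove this, expand $v_x^q=\prod_{z\ne x}\big(1+(|x-z|^{-2q}-1)_+\big)$ and integrate against the joint intensities. There are three kinds of pairs.

- *Pairs at distance at most $2$.* Hadamard's bound $\rho_m\le(\rho^*)^m$ gives $\mathbb E\sum_xv_x^{3/4}=O(n^2)$. Hence $(\sum_xv_x)^2=O_{\mathbb P}(n^{16/3})$, while $\omega=O(n^{-7})$ for these pairs.
- *Other pairs with a point within distance $1$ of $\partial W$.* The same bound gives $\mathbb E\sum(v_xv_y\omega)^{3/4}\le Cn\int_W\omega^{3/4}=O(n^{-1/4})$. So these pairs contribute $O_{\mathbb P}(n^{-1/3})$.
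- *The remaining pairs.* Fischer's inequality separates the neighbours of $x$ from those of $y$. Hadamard's inequality, applied to the Schur complement of $x$, gives $\rho_{m+1}(x,z_1,\dots,z_m)\le\rho^*\prod_iC|x-z_i|^2$. Hence $\mathbb E\sum v_x^{3/2}v_y\omega\le C|W|\int_W\omega=O(1)$.

Markov's inequality now yields (5.9). This event does not depend on $R$, and we work on it.

Fix $i$ and write $E=E_i$. Split $V^{1/2}EV^{1/2}=E'+E''$, where $E'$ keeps the entries with $v_x,v_y\le n^{1/4}$. Then
$$\|E'\|_{\rm op}\preceq n^{-3/4},\qquad\|E''\|_{\rm HS}\preceq n^{-1/16},\qquad\|E'+E''\|_{\rm HS}\preceq1.$$
So $A^{-1/2}(E_1+E_2)A^{-1/2}$ has operator norm $o(1)$ and Hilbert–Schmidt norm $\preceq1$. Thus $A_{a_R}$ is positive definite and
$$\big|\log\det A_{a_R}-\log\det A-\operatorname{Tr}A^{-1}(E_1+E_2)\big|\preceq1.$$

To bound the trace, let $U=\operatorname{diag}(e(x_i/n_i))$ and $\tilde A=U^*AU$. Then
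$$2\operatorname{Tr}A^{-1}E=\operatorname{Tr}A^{-1}(E+UEU^*)+\operatorname{Tr}(A^{-1}-\tilde A^{-1})E.$$
By (5.8), the entries of $E+UEU^*$ are $O(\sqrt\omega/n)$. So the first term has modulus $\preceq\sqrt N/n\preceq1$.

For the second term, let $u_\xi=|W|^{-1/2}(e_\xi(x))_{x\in X}$. The matrix $\tilde A$ corresponds to $a^\flat$ shifted by one lattice step. Hence $\tilde A-A=\sum_{\Gamma\cap B_7}b(\xi)u_\xi u_\xi^*$ with $\sum|b|\preceq n$. By Lemma 5.2,
$$u_\xi^*A^{-1}u_\xi=\sup_w\frac{|\hat w(\xi)|^2}{w^*Aw}\preceq1,$$
and likewise for $\tilde A$. Since $A^{-1}-\tilde A^{-1}=A^{-1}(\tilde A-A)\tilde A^{-1}$, the matrix $V^{-1/2}(A^{-1}-\tilde A^{-1})V^{-1/2}$ has trace norm $\preceq n$. Its operator norm is $\preceq1$, so its Hilbert–Schmidt norm is $\preceq\sqrt n$. Pairing it with $E'$ and $E''$ gives
$$|\log\det A_{a_R}-\log\det A_{a^\flat}|\preceq n^{1/4}+n^{7/16}.\tag{5.10}$$

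Next, $\sum_\Gamma(a_R-a^\flat)=|W|(E_1(0)+E_2(0))=o(1)$ by (5.8). With Lemma A.1(ii), this shows that replacing $a^\flat$ by $a_R$ in the sum in (5.7) costs $O(\log^2n)$. Combining (5.7) and (5.10), we obtain
$$\Big|\mathcal T(R)-\mathcal F(R)-\mathcal E(R)-(\pi R^2|W|-\nu_R)\log\frac{1-\hat p_R}{1-p}\Big|\preceq n^{7/16}+h.$$
With probability tending to one, $|N-\mathbb EN|\le n\log n$. The last term on the left is then $O(h+\log n)$. Proposition 3.1 and $c_W(R-1)=O(h)$ give (3.2) for small enough $\delta$.

**Step 3: the Fourier contrast.** Let $p_R=p/R^2$ and $b_R=\frac{p_R}{1-p_R}\mathbf 1_{B_R}$. Let $f_R$ now denote the log-likelihood ratio of $\mathbb P_{b_R}$ to $\mathbb P_{b_1}$.

We have $|\hat p_R-p_R|=O(\log n/n)$. Between these two values, the derivative of $t\mapsto N\log t+(\nu_R-N)\log(1-t)$ is $O(n\log n)$. Hence
$$\mathcal F(R)-\mathcal F(1)=f_R+O(\log^2n).$$
By Lemma 5.5(ii), $f_R$ is $L$-Lipschitz with $L\preceq(1+h)/n$. Since $D(b_R)\preceq n(1+h)$, Lemma 5.6 gives $|f_R|\preceq1+h^2$. This proves the lower bound in (3.3), and the upper bound when $h\le\log^2n$.

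Suppose $h>\log^2n$. Let $Y$ count the ordered pairs of distinct points at distance at most $1/10$ on the torus. It is $CJ$-Lipschitz on sparse configurations. Under $\mathbb P_{b_R}$ there are at most $\nu_R$ points. So Lemma 5.1 and a Riemann sum give
$$\mathbb E_{b_R}\tilde Y=|W|\rho^{*2}\int_{B_{1/10}}\Big(1-\Big(\frac{J_1(2\pi R|z|)}{\pi R|z|}\Big)^2\Big)dz+O(n).$$
The function $J_1(u)/u$ is positive with negative derivative on $(0,2\pi/5]$. Thus $|\mathbb E_{b_R}\tilde Y-\mathbb E_{b_1}\tilde Y|\ge2cnh$ for some $c>0$.

Let $\mathcal A$ be the event that $X$ is sparse and $|\tilde Y-\mathbb E_{b_1}\tilde Y|\le cnh$. Theorem 2.1 gives $\mathbb P_{b_1}(\mathcal A)\to1$ and $\mathbb P_{b_R}(\mathcal A)\le5e^{-2t}$, with $t=c'h^2/J^2$. Therefore
$$\mathbb P_{b_1}(\mathcal A,\ f_R>-t)\le e^t\,\mathbb P_{b_R}(\mathcal A)\to0.$$
By Theorem 2.1 again, $\mathbb E_{b_1}\tilde f_R\le-t+CLn$. Using (5.6) and concentration under $\mathbb P$, we get $\tilde f_R\le-t+CLn\log n$ outside an event of probability at most $5e^{-c\log^2n}$. For small enough $\delta$, this gives the upper bound in (3.3). The net of Step 1 makes both bounds uniform in $R$. ∎

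### 5.4 Proof of Theorem 3.3

By (3.1), $\Psi_W=O(\sqrt n)$. Theorem 3.2 then gives $n^{-\varepsilon}h^2\le C\sqrt n+n^\varepsilon(1+h)$ at $\hat R^{\mathcal T}$, and $n^{-\varepsilon}h^2\le n^\varepsilon+1$ at $\hat R^{\mathcal F}$. This proves (i).

Theorem 3.2 also shows that, with probability tending to one,
$$\mathcal T(R)=\mathcal F(1)+c_W+\Psi_W(R)+o(\sqrt n)\quad\text{uniformly for }h\le n^{1/4-\varepsilon}.\tag{5.11}$$
In the setting of (ii), this range contains $\{|R-1|\le1/d\}$. Let $n_3=\sqrt{n_1^2+n_2^2}$ and $\theta_i=2\pi(Rn_i-1/8)$. As $n_2/n_1\to1$, (3.1) gives on this range
$$\Psi_W(R)=\frac{\ell^3\sqrt n}{12\pi}\big(\Sigma(R)+O(\ell)+o(1)\big),\qquad\Sigma(R)=-\sin\theta_1-\sin\theta_2-2^{1/4}\sin\theta_3.$$
The constant in $O(\ell)$ is absolute.

If $|R-1|\le1/(100d)$, then $\operatorname{dist}(Rd,\mathbb Z)\ge0.24$. Hence
$$\Sigma(R)\le2|\cos\pi Rd|+2^{1/4}<2.7.$$

Now choose $R_0$ with $R_0d\in\mathbb Z$ and $|R_0-1|\le1/(2d)$. Let $R=R_0+u/n$ with $0\le u\le H$. Then $\theta_2=\theta_1+o(1)$ modulo $2\pi$, while $(\theta_1,\theta_3)$ moves by $2\pi u(1,\sqrt2)+o(1)$. By Kronecker's theorem, if $H$ is a large absolute constant, some such $u$ makes all three sines at most $-0.99$. At that point $\Sigma(R)>3.1$.

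For small $\ell$, (5.11) shows that $\mathcal T$ is larger at this point than anywhere in $\{|R-1|\le1/(100d)\}$. ∎

### 5.5 Proof of Theorem 3.4

For a square, $\Psi_W(R)=\sqrt{nR}\,\psi(nR)$, where $\psi$ does not depend on $n$. Grouping the frequencies gives
$$\psi(t)=\sum_{q\text{ squarefree}}\psi_q(\sqrt q\,t).$$
By (3.1), the series converges uniformly and each $\psi_q$ is real-analytic and $1$-periodic. Since $\gamma_1\ne0$, neither $\psi_1$ nor $\psi_2$ is constant.

So $\psi$ is almost periodic and not constant. Every sufficiently long interval then contains three points, in increasing order, where $\psi$ is close to its infimum, its supremum and its infimum. With (5.11), this proves (i).

The square roots of the squarefree integers are linearly independent over $\mathbb Q$. By Kronecker's theorem, $\sup\psi=\sum_q\max\psi_q$. Fix $H>0$. Let $U_\eta$ be the closed set of $(t_1,t_2)\in(\mathbb R/\mathbb Z)^2$ such that, for some $|u|\le H$,
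$$\psi_1(t_1+u)+\psi_2(t_2+\sqrt2u)\ge\max\psi_1+\max\psi_2-2\eta.$$
As $\eta\downarrow0$, $U_\eta$ decreases to a finite union of segments, so its area tends to zero. By Weyl's theorem, the set of $n$ with $(n,\sqrt2n)\in U_\eta$ has upper density at most this area.

For every other $n$, we have $\psi(n+u)<\sup\psi-2\eta$ on $|u|\le H$. By almost periodicity, $\psi(n+u)>\sup\psi-\eta$ for some $|u|\le H'(\eta)$. So (5.11) gives $\mathbb P(n|\hat R^{\mathcal T}-1|\le H)\to0$ along these $n$.

As $H$ and $\eta$ are arbitrary, the bounded nonnegative function $n\mapsto\mathbb E[(1+n|\hat R^{\mathcal T}-1|)^{-1}]$ tends to zero in Cesàro mean. It therefore tends to zero along a set of density one, which proves (ii). ∎

## Appendix A. Technical lemmas

We keep the notation of Section 5.1. Let $D_i(u)=\sin(\pi n_iu)/(\pi u)$. For $|\xi_2|\le R$, put
$$a^{(1)}(\xi)=\int_{-g(\xi_2)}^{g(\xi_2)}D_1(\xi_1-u)\,du=s\big(n_1(g(\xi_2)-\xi_1)\big)+s\big(n_1(g(\xi_2)+\xi_1)\big)-1.$$
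Extended by zero, this is the Fourier transform of $k_R\mathbf 1_{\{|z_1|\le n_1/2\}}$.

**Lemma A.1.** *There is an absolute constant $C$ such that, for $R\in I$:*

*(i) if $|\xi|\le6$, then $|a_R-\mathbf 1_{B_R}|\le C\log(2+n\Delta)/(1+n\Delta)$;*

*(ii) if $\xi\in\Gamma$ and $\|\xi\|_\infty\ge3$, then $|a_R|\le Cn^{-1}(\log n)(1+\xi_1^2)^{-1}(1+\xi_2^2)^{-1}$;*

*(iii) if $\kappa=y_2-|\xi_2|>0$, then $|a_R-a^{(1)}|\le C/(n\kappa)$. The same holds with the coordinates exchanged.*

*Proof.* (i) By symmetry, assume $0\le\xi_1\le\xi_2$. We have
$$a_R(\xi)=\int_{-R}^RD_2(\xi_2-y)\,a^{(1)}(\xi_1,y)\,dy,\qquad a^{(1)}(\xi_1,y)=\mathbf 1_{\{g(y)>\xi_1\}}+O\Big(\frac1{1+n|g(y)-\xi_1|}\Big).$$

Suppose $\xi_1\le0.9R$. Then $|g(y)-\xi_1|\ge c\,||y|-g(\xi_1)|$ and $|\xi_2-g(\xi_1)|\ge\Delta$. The indicator contributes $\mathbf 1_{B_R}(\xi)+O(1/(1+n\Delta))$. The rest is at most
$$C\int\frac{n\,dy}{(1+n|\xi_2-y|)(1+n||y|-g(\xi_1)|)}\le C\,\frac{\log(2+n\Delta)}{1+n\Delta}.$$

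Suppose $\xi_1>0.9R$, so that $\Delta\asymp1$. For $|y|\ge0.6R$ we have $a^{(1)}=O(1/n)$. On the part of the disc where $|y|<0.6R$, integrate $D_2$ first along vertical segments, which gives $O(1/n)$. In both cases the remaining integral costs a factor $O(\log n)$.

(ii) In the formula $a_R(\xi)=\int_{B_R}D_1(\xi_1-u_1)D_2(\xi_2-u_2)\,du$, each factor may be replaced by its even part in $u_i$. For $\xi_i\in n_i^{-1}\mathbb Z$, this even part is
$$\pm\frac{u_i\sin(\pi n_iu_i)}{\pi(\xi_i^2-u_i^2)}.$$
If $|\xi_i|\ge3$, its integral over any subinterval of $[-2,2]$ is $O(1/(n\xi_i^2))$. For any $\xi_i$, its $L^1$ norm on $[-2,2]$ is $O(\log n/(1+\xi_i^2))$. Use the first bound in the larger coordinate and the second in the other.

(iii) The difference $a^{(1)}-a_R$ is the integral of $k_Re_{-\xi}$ over $\{|z_1|\le n_1/2,\ |z_2|>n_2/2\}$. It suffices to treat $z_2>0$. There $k_R(z)$ is a sum of two terms $q_\pm(|z|)e(\pm R|z|)$ with $q_\pm^{(j)}(r)=O(r^{-3/2-j})$. The phases $\varphi=\pm R|z|-\xi\cdot z$ satisfy
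$$|\partial_2\varphi|\ge m(z_2):=\kappa+c\min\Big(1,\frac{z_2-n_2/2}n\Big),\qquad|\partial_1^2\varphi|\asymp\frac1{z_2}.$$
Integrate by parts once in $z_2$. Since $1/\partial_2\varphi$ is monotone in $|z_1|$, the boundary amplitude has supremum and variation in $z_1$ of order at most $n^{-3/2}/\kappa$. For the interior amplitude the bound is $z_2^{-5/2}m(z_2)^{-2}$. Van der Corput's lemma in $z_1$ [16, Chapter VIII] contributes a factor $z_2^{1/2}$. The total is at most
$$\frac C{n\kappa}+C\int_{n_2/2}^\infty\frac{dz_2}{z_2^2\,m(z_2)^2}\le\frac C{n\kappa}.\qquad∎$$

**Lemma A.2.** *Let $\mathcal K_W$ be the operator on $L^2(W)$ with kernel $k_1(x-y)$. Let $\Pi$ be the projection onto the span of $\{e_\xi:\xi\in\Gamma\cap B_1\}$. Then $\|\mathcal K_W-\Pi\|_{\rm tr}\le Cn\log n$.*

*Proof.* The operator $\mathcal K_W$ is the average, over $\theta\in[0,1/n_1]\times[0,1/n_2]$, of the projections associated with $(\Gamma+\theta)\cap B_1$. Each of them is within $O(n)$ of $e_\theta\Pi e_{-\theta}$ in trace norm. Differentiating in $\theta$ gives
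$$\|e_\theta\Pi e_{-\theta}-\Pi\|_{\rm tr}\le2\pi\sum_i\big\|[z_i/n_i,\Pi]\big\|_{\rm tr}.$$
In the Fourier basis, each commutator splits over $O(n)$ lines of $\Gamma$. On each line it consists of four blocks. Up to signs of rows and columns and a constant factor, each block is
$$\Big(\frac1{j+j'+1}\Big)_{0\le j<M,\ j'\ge0}=\int_0^1(t^jt^{j'})_{j,j'}\,dt,\qquad M=O(n).$$
Its trace norm is at most $\int_0^1\min(M,(1-t)^{-1})^{1/2}(1-t)^{-1/2}\,dt=O(\log n)$. ∎
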